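# HOW MANY WORKERS REPLACE A LARGE HESSIAN SKETCH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed Hessian sketching, each of $q$ workers forms an $m\times m$ sketch of a $d\times d$ Hessian in every round. Shifted inverses of these sketches cannot be debiased when $m$ is below the fold $d_2(\lambda)$. We study what any method can achieve on one $\lambda$-regularized Newton system. The server chooses the sketches adaptively, combines them arbitrarily in exact arithmetic, and also obtains one Hessian–vector product per round. Fix upper bounds on the eigenvalues and a level $\mu\ge\lambda$ that $N\ge1$ of the bounds reach. Two conditions on the pool govern the number of rounds:
$$qm\ge d_2(\mu)\qquad\text{and}\qquad qm^2\ge N\,d_2(\mu).$$
When both hold and $m\ge2$, an explicit method needs $\sqrt{\mu/\lambda}$ rounds, up to logarithmic factors. When either fails by a sufficiently large polynomial in $\mu/\lambda$ and $\log d$, and $N$ exceeds that polynomial, every method needs order $\sqrt{\mu/\lambda}/\log d$ rounds in the worst case. For $\mu/\lambda=d^{o(1)}$ and $N$ polynomially large in $d$, the two worker counts agree within a factor $d^{o(1)}$. The main tool is a simulation theorem that converts adaptive noisy measurements of a low-rank Wishart matrix into a few matrix–vector products.

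## 1 INTRODUCTION

A Newton step for a ridge-regularized convex objective requires $d_\star=(H+\lambda I)^{-1}g$, where $H\succeq0$ is the Hessian of the unregularized part and $g$ is the gradient. Massively parallel sketching gives worker $j$ a matrix $S_j\in\mathbb R^{m\times d}$ and the small Hessian $S_jHS_j^\top$. Memory limits $m$, workers are plentiful, and the cost is the number of synchronization rounds.

The known guarantees put a condition on each worker. Positive-shift debiasing needs $m$ above the effective dimension $d_1(\lambda)$ (Dereziński et al., 2020; Romanov et al., 2025). Negative shifts extend this range down to $d_2(\lambda)$ (LeJeune et al., 2024). Anonymous (2026) calls the latter threshold the *fold*, shows that every stable shift is biased below it, and reduces the bias on outlying eigenvalues with a finite-time filter.

These results concern particular ways of using the sketches. They leave open whether the fold limits all methods, and how many small sketches are needed before rounds can be saved.

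We answer both questions, up to the factors stated below. The fold is a limit for all methods, but it constrains the total number $qm$ of sketch rows. A second constraint takes over when a sketch is smaller than the head of the spectrum. If $N(\mu)$ counts the eigenvalue bounds that reach $\mu$, the resulting worker threshold is
$$q_\star(m,\mu)=\frac{d_2(\mu)}{m}\,\max\Big\{1,\frac{N(\mu)}{m}\Big\}.\tag{1}$$
Neither $d$ nor $d_1$ appears in it.

**Contributions.**

- **A method for every sketch size $m\ge2$.** With $q\ge q_\star$ workers, pooled sketching solves the Newton system in $\sqrt{\mu/\lambda}$ rounds, up to logarithms, for every gradient (Theorem 3.1).
- **A barrier for all methods.** Suppose $q_\star/q$ and $N(\mu)$ exceed a fixed polynomial in $\mu/\lambda$ and $\log d$. Then order $\sqrt{\mu/\lambda}/\log d$ rounds are necessary in the worst case. No span, averaging or memory restriction is imposed (Theorem 3.2 and Corollary 3.3).
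- **A simulation theorem.** Consider $K$ adaptive measurements of a rank-$n$ Wishart matrix with noise variance $\sigma^2\gtrsim n\log^2n$. They can be replaced by about $K\log^2n/\sigma^2$ products, at a relative-entropy cost of $O(n)$ per product (Theorem 3.4). This is why the barrier is $Nd_2$, although the head block has only $N^2$ entries.

## 2 Related Work

Nyström preconditioning and subspace iteration remove a head of $N$ eigenvalues with blocks of full Hessian–vector products (HVPs), each block containing at least $Nd$ numbers (Halko et al., 2011; Frangella et al., 2023). Dereziński et al. (2025) apply a Nyström preconditioner implicitly through a second sketch, with matrices of order about $d_1(\lambda)$. We use their two-level device. We also use the shift that cancels the floor created by the tail, from Zhao (2026) and Anonymous (2026). Our addition is to run subspace iteration inside a sketch of fold size that is never formed.

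Lower bounds of order $\sqrt\kappa$ at condition number $\kappa$ are known for matrix–vector algorithms (Nemirovsky & Yudin, 1983; Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). Arjevani & Shamir (2015) prove round lower bounds for structured distributed methods. Charging a sketch as $m$ products cannot give (1), because $N$ full products per round already remove the head. For general linear measurements, Li & Woodruff (2016) and Kacham & Woodruff (2023) hide a spike in Gaussian noise. They obtain, respectively, nonadaptive measurement bounds and nearly logarithmic round bounds. Our hard instance hides a whole chain in the same way.

One step of our proof is a real-valued version of pointer chasing (Nisan & Wigderson, 1993); Langberg et al. (2019) treat matrix chains over a finite field. Trading excess information for explicit queries is the idea behind lifting theorems (Göös et al., 2017). To our knowledge, the threshold (1) and Theorem 3.4 are new.

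## 3 Theory

**Standing assumptions.** (A1) We are given $\lambda>0$, $d\ge3$ and a profile $h_1\ge\dots\ge h_d\ge0$. The class $\mathcal H$ consists of all $H\succeq0$ whose $i$th largest eigenvalue is at most $h_i$ for every $i$.

(A2) An $(m,q,p,R)$-*protocol*, with positive integer parameters, knows $\lambda$, the profile and $g\ne0$. In each of $R$ rounds it chooses $q$ matrices $S_j\in\mathbb R^{m\times d}$ and $p$ vectors $v$. It then receives all $S_jHS_j^\top$ and all $Hv$ exactly. Its choices and its output $\hat d$ are arbitrary measurable functions of earlier answers and a random seed.

Averaged spectral filters, including their calibration by HVPs, are protocols of this kind. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Proofs are in Appendices B–D.

### 3.1 Above the worker threshold

Write $A=H+\lambda I$ and
$$N(\mu)=\#\{i:h_i\ge\mu\},\qquad d_k(\mu)=\sum_i\Big(\frac{h_i}{h_i+\mu}\Big)^k .$$
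Then $d_2(\mu)\ge N(\mu)/4$. We use the ray loss of Anonymous (2026),
$$\mathcal R_{\rm ray}(\hat d)=\min_{t\ge0}\frac{\|t\hat d-d_\star\|_A^2}{\|d_\star\|_A^2}=1-\frac{[g^\top\hat d]_+^2}{(\hat d^\top A\hat d)(g^\top A^{-1}g)},$$
with value one at $\hat d=0$.

**Theorem 3.1 (Pooled sketching).** *Let $m\ge2$, $q\ge1$, $\lambda\le\mu\le h_1$ and $0<\varepsilon<1/2$. There is an $(m,q,1,R)$-protocol with*
$$R\le C\Big\{\Big(1+\frac{q_\star(m,\mu)}{q}\Big)\log^2\frac d\varepsilon+\sqrt{\frac\mu\lambda}\,\log\frac1\varepsilon\,\log\Big(2+\frac{h_1}\mu\Big)\Big\}$$
*that, for every $H\in\mathcal H$ and $g$, has ray loss at most $\varepsilon$ with probability at least $1-\varepsilon$.*

### 3.2 Below the worker threshold

Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\kappa=1+\frac\mu\lambda,\qquad \mathcal C_j=T_j\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.$$
If $\|H\|\le\mu$, Chebyshev iteration has loss at most $\mathcal C_{R+1}$ after $R$ HVPs and no sketches.

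**Theorem 3.2 (Barrier for all protocols).** *Let $\mu\ge\lambda$, $0<\varepsilon<1/2$ and $\Lambda=C\kappa^6R^9\varepsilon^{-8}\log^5d$. Suppose $N(\mu)\ge p\Lambda$. Every $(m,q,p,R)$-protocol satisfies the following.*

*(i) Few entries. If $qm^2\Lambda\le N(\mu)d_2(\mu)$, then*
$$\sup_{H\in\mathcal H,\,g}\mathbb E\,\mathcal R_{\rm ray}(\hat d)\ge\mathcal C_{R+1}-\varepsilon.$$

*(ii) Few rows. If $qm\Lambda\le d_2(\mu)$, then, with $k=\lceil3\log d\rceil$,*
$$\sup_{H\in\mathcal H,\,g}\mathbb E\,\mathcal R_{\rm ray}(\hat d)\ge\mathcal C_{k(R+1)}-\varepsilon.$$

When $h_1=\mu$, part (i) says that the whole pool improves on the Chebyshev guarantee by at most $\varepsilon$. Its proof allows any $qm^2$ linear measurements of $H$ per round. Part (ii) with $q=1$ makes the fold a barrier for a single worker, whatever that worker computes from its sketches.

**Corollary 3.3 (Round complexity).** *Let $m\ge2$, $p=1$ and $\lambda\le\mu\le h_1$. Let $R_\star$ be the least number of rounds that gives worst-case expected loss at most $1/4$, and put $\Lambda_0=C\kappa^{11}\log^5d$.*

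*(i) If $q\ge q_\star(m,\mu)$, then $R_\star\le C\{\log^2d+\sqrt\kappa\log(2+h_1/\mu)\}$.*

*(ii) If $q\le q_\star(m,\mu)/\Lambda_0$ and $N(\mu)\ge\Lambda_0$, then $R_\star\ge c\sqrt\kappa/\log d$.*

**A power-law example.** Take $h_i=i^{-1/4}$ and $\lambda=d^{-1/8}$. Then $N(\lambda)\asymp d^{1/2}$, $d_2(\lambda)\asymp d^{3/4}$ and $d_1(\lambda)\asymp d^{7/8}$. By Theorem 3.1, $O(\log^2d)$ rounds suffice when
$$qm\ge d^{3/4}\qquad\text{and}\qquad qm^2\ge d^{5/4}.$$
If either condition fails by a fixed power of $d$, polynomially many rounds are necessary. To see this, apply Corollary 3.3(ii) with $\mu/\lambda$ a sufficiently small power of $d$. For comparison, a complete sketch of fold size has order $d^{3/2}$ entries, as does a block of $N(\lambda)$ HVPs.

### 3.3 Why the tail hides the head

Our hard Hessian has a head arranged as a chain of subspaces joined by unknown rotations of order $n$. An HVP advances one link. To move faster, a protocol must learn a substantial part of the rotations before it arrives at them.

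If the head subspaces were known, about $N^2$ measurements would reveal everything. They are not known, and the tail adds noise to every measurement. After normalization, the noise variance is $d_2(\mu)$ up to factors absorbed in $\Lambda$. The next theorem shows that each head direction must be located separately, at a price of about one noise variance in measurements.

**Theorem 3.4 (Noisy measurements reduce to products).** *Let $\Sigma=Z^\top Z$, where $Z$ is standard Gaussian with $n$ rows and at least $n$ columns. A randomized procedure adaptively requests at most $p$ exact products $\Sigma v$ and $K$ numbers*
$$y_t=\langle Q_t,\Sigma\rangle+\sigma\xi_t.$$
*The $Q_t$ are symmetric and mutually orthogonal, with $\|Q_t\|_F\le1$. The $\xi_t$ are fresh standard normals. Suppose $\sigma^2\ge Cn\log^2(2n)$, and put*
$$\rho=p+K\log^2(2n)/\sigma^2.$$
*Further products, each chosen from the preceding transcript, can be inserted so that the following holds. Let $P$ be the joint law of $Z$ and the extended transcript, and let $\nu$ count the products not determined by earlier ones. There is a law $P_0$ for the same procedure and the same distribution of $Z$, with exact products and with each $y_t$ drawn using only the preceding transcript, such that*
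$$\mathbb E_P\nu\le C\rho,\qquad {\rm KL}(P\|P_0)\le Cn\rho.$$

For $K\ll n\sigma^2$, up to logarithms, the protocol therefore learns only a small fraction of each rotation. This gives Theorem 3.2(i). Part (ii) has a different mechanism. With fewer than $\sigma^2$ rows, the posterior along the chain is weakly coupled, and its correlations vanish over $O(\log d)$ links.

## 4 Pooled Hessian Sketching

Put $N=N(\mu)$ and $M=\lceil C\{d_2(\mu)+\log(1/\varepsilon)\}\rceil$. Draw independent matrices $\Phi,\Psi\in\mathbb R^{M\times d}$ with $\mathcal N(0,1/M)$ entries, and an independent standard Gaussian $\Omega\in\mathbb R^{M\times N}$. The large sketch $B=\Phi H\Phi^\top$ is never formed.

**Pooling.** A worker whose sketch stacks $S'$ and $S''$, each with $m'=\lfloor m/2\rfloor$ rows, obtains $S'HS''^\top$. Hence any $M\times N$ block $FHF'^\top$ can be assembled from
$$\lceil M/m'\rceil\,\lceil N/m'\rceil\le C(1+q_\star)\log(1/\varepsilon)\tag{2}$$
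sketches.

**Cancelling the floor.** Let $\hat a$ be the smallest eigenvalue of the leading $(N+1)\times(N+1)$ block of $B$. With the constant $C_0$ of Appendix B, set
$$\widetilde B=B-(\hat a-3C_0\mu)I.$$

**Finding the head.** Compute $X=\widetilde B^s\Omega$ and $\widetilde BX$, where $s=\lceil C\log(d/\varepsilon)\rceil$. Each multiplication needs one pooled block. Put $Y=H\Phi^\top X$ and obtain $\Psi Y$ from one more block. The matrix $Y$ is not stored; a product with $Y$ or $Y^\top$ costs one HVP.

**Solving.** For $\tau=C\mu$, run conjugate gradients with preconditioner
$$\mathsf P=\widehat H+2\tau I,\qquad \widehat H=Y(X^\top\widetilde BX)^{-1}Y^\top .$$
The Woodbury identity gives
$$\mathsf P^{-1}=\frac{I-Y\Gamma^{-1}Y^\top}{2\tau},\qquad\Gamma=2\tau X^\top\widetilde BX+Y^\top Y.\tag{3}$$
We replace $\Gamma^{-1}$ by a fixed number of Richardson steps, preconditioned by the known matrix $\widetilde\Gamma=2\tau X^\top\widetilde BX+(\Psi Y)^\top\Psi Y$.

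Apart from the shared random matrices, the server stores $O(MN+d)$ numbers.

## 5 Conclusion

The fold constrains a pool of workers as a whole. Up to the factors in Theorem 3.2, and for a head large enough for that theorem, the pool needs $d_2$ sketch rows and $Nd_2$ sketch entries to remove the head from the round count. Once it has both, sketches of size two suffice. Our lower bound loses a large polynomial in $\mu/\lambda$, so the exact tradeoff for polynomially large $\mu/\lambda$ remains open.

## A Standard Facts

A *standard symmetric Gaussian* matrix is $W=(G+G^\top)/2$ with $G$ standard Gaussian. It satisfies $\langle Q,W\rangle\sim\mathcal N(0,\|Q\|_F^2)$ for symmetric $Q$, and $\|W\|\le\|G\|$.

**(F1)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). For $a=b$, $\Pr\{\|G^{-1}\|\ge x\}\le2.35\sqrt a/x$ (Sankar et al., 2006).

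**(F2)** For $T\succeq0$ and $\Phi$ as in Section 4, with probability at least $1-2e^{-M}$,
$$\|\Phi T\Phi^\top-({\rm tr}\,T/M)I\|\le C(\|T\|_F/\sqrt M+\|T\|).$$
This is Bernstein's inequality for a weighted sum of squared normals, applied on a $1/4$-net of size $9^M$.

**(F3)** The following conditioning rules hold by invariance, applied one query at a time.

- Adaptively chosen orthonormal functionals of a standard Gaussian vector are independent standard normals. The unqueried component remains standard Gaussian.
- After $r$ adaptive products with a Haar orthogonal matrix or its transpose, the matrix is known on a subspace of dimension at most $r$. It is a uniform isometry between the orthogonal complements of that subspace and its image (cf. Dereziński et al., 2026).
- After adaptive products with $\Sigma=Z^\top Z$ span a subspace $V$ of dimension $j\le n$, $\Sigma$ is a known positive-semidefinite matrix plus a standard Wishart matrix on $V^\perp$ with $n-j$ degrees of freedom (Braverman et al., 2020).

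**(F4)** For standard Gaussian $w$ and symmetric $T$ with $\|T\|\le1/4$, direct integration gives
$$\mathbb E\exp(u^\top w+w^\top Tw-{\rm tr}\,T)\le\exp(\|u\|^2+2\|T\|_F^2).$$

**(F5)** The entropy inequality states that $\mathbb E_PX\le{\rm KL}(P\|P_0)+\log\mathbb E_{P_0}e^X$.

**(F6)** If a probability density on a convex body is proportional to $e^{-u}$ with $\nabla^2u\succeq I/2$, then ${\rm Var}f\le2\,\mathbb E\|\nabla f\|^2$ (Brascamp & Lieb, 1976).

## B Pooled Sketching

*Proof of Theorem 3.1.* *Step 1: the floor.* Let the columns of $V$ be $N$ leading orthonormal eigenvectors of $H$, and split $H=H_{\rm hd}+H_{\rm tl}$ accordingly. Then $\|H_{\rm tl}\|\le\mu$ and $\|H_{\rm tl}\|_F^2\le4\mu^2d_2(\mu)$.

Put $a={\rm tr}\,H_{\rm tl}/M$. Apply (F2) to $H_{\rm tl}$ and $H_{\rm tl}^2$, and (F1) to $\Phi V$. Except with probability $\varepsilon/4$,
$$\|\Phi H_{\rm tl}\Phi^\top-aI\|\le C_0\mu,\qquad\|\Phi H_{\rm tl}\|\le C_0\mu,\qquad\sigma_{\min}(\Phi V)\ge1/2.$$
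Since $\Phi H_{\rm hd}\Phi^\top$ is positive semidefinite of rank at most $N$, we have $|\hat a-a|\le C_0\mu$. Therefore
$$\widetilde B=\Phi H_{\rm hd}\Phi^\top+E,\qquad C_0\mu I\preceq E\preceq\beta I,\qquad\beta=5C_0\mu.$$

*Step 2: the large sketch captures $H$.* Put $F_0=\Phi V(V^\top\Phi^\top\Phi V)^{-1}V^\top$. Then $\|F_0\|\le2$ and $H_{\rm hd}\Phi^\top F_0=H_{\rm hd}$. It follows that
$$\Phi H=\widetilde BF_0+\Delta,\qquad\Delta=\Phi H_{\rm tl}-EF_0,\qquad\|\Delta\|\le C\mu.$$
Thus $F=\widetilde B^{-1}\Phi H$ has $\|F\|\le C$, and
$$F^\top\widetilde BF=H_{\rm hd}+F_0^\top EF_0+F_0^\top\Delta+\Delta^\top F_0+\Delta^\top\widetilde B^{-1}\Delta.$$
Hence $\|H-F^\top\widetilde BF\|\le C\mu$.

*Step 3: subspace iteration.* Work in an eigenbasis of $\widetilde B$. Let $\Omega_1$ be the rows of $\Omega$ for the $N$ largest eigenvalues, and $\Omega_2$ the other rows. The other eigenvalues are at most $\beta$. By (F1), $\|\Omega_2\|\|\Omega_1^{-1}\|\le2^s$ except with probability $\varepsilon/2$.

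For a unit vector $y$, let $y_+$ be its component on eigenvalues above $2\beta$. Some $x\in{\rm range}(X)$ agrees with $y_+$ on the first $N$ coordinates. Its other coordinates have norm at most $2^{-s}\|\Omega_2\|\|\Omega_1^{-1}\|\le1$. So $y-x$ has norm at most two and lies on eigenvalues at most $2\beta$.

With $B_X=\widetilde BX(X^\top\widetilde BX)^{-1}X^\top\widetilde B$, this gives
$$y^\top(\widetilde B-B_X)y=\min_{x\in{\rm range}(X)}\|y-x\|_{\widetilde B}^2\le8\beta.$$
Since $\widehat H=F^\top B_XF$, we obtain $\|H-\widehat H\|\le\tau$ for a suitable $\tau=C\mu\ge\lambda$. Consequently
$$A\preceq\mathsf P\preceq H+3\tau I\preceq(3\tau/\lambda)A.$$

*Step 4: the solve.* The matrix $\Psi$ is independent of $Y$. By (F1), $\frac34\Gamma\preceq\widetilde\Gamma\preceq\frac54\Gamma$ except with probability $\varepsilon/4$. Then $j$ Richardson steps apply the symmetric matrix
$$\Gamma^{[j]}=\{I-(I-\widetilde\Gamma^{-1}\Gamma)^j\}\Gamma^{-1},\qquad\|\Gamma^{1/2}\Gamma^{[j]}\Gamma^{1/2}-I\|\le3^{-j}.$$
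Because $\|Y\Gamma^{-1}Y^\top\|\le1$, using $\Gamma^{[j]}$ changes (3) by at most $3^{-j}/(2\tau)$ in norm. If $3^j\ge3+h_1/\tau$, the resulting operator lies between $\frac12\mathsf P^{-1}$ and $\frac32\mathsf P^{-1}$.

Conjugate gradients therefore reaches relative squared $A$-error $\varepsilon$ in $O(\sqrt{\mu/\lambda}\log(1/\varepsilon))$ iterations of $O(j)$ HVPs each. The preparation uses $O(s)$ pooled blocks. By (2), each takes $O((1+q_\star/q)\log(1/\varepsilon))$ rounds. □

## C The Simulation Theorem

*Proof of Theorem 3.4.* *Step 1: construction.* At any time, let $V$ be the span of the product queries and $\Pi$ the projector onto $V^\perp$. Let $\widehat\Sigma$ be the known part of $\Sigma$ in (F3) plus $(n-\dim V)\Pi$. Product queries may be taken orthonormal. Once $\dim V=n$, we have $\widehat\Sigma=\Sigma$ and no further product is needed. Thus $\nu\le n$.

Put $\eta=1/32$. Let $\psi(r)$ be $r/\sigma^2$ clipped to $[-\eta,\eta]$, and let $\varphi(r)=\int_0^r\psi$. Using the current $\widehat\Sigma$, define
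$$r_t=y_t-\langle Q_t,\widehat\Sigma\rangle,\qquad a_t=\langle Q_t,\Sigma-\widehat\Sigma\rangle,\qquad\Theta_t=\sum_{s\le t}\psi(r_s)Q_s.$$
Past residuals are never updated.

After each measurement, repeat the following while $\dim V<n$ and $\|\Pi\Theta_t\Pi\|>\eta$: query a unit eigenvector of $\Pi\Theta_t\Pi$ whose eigenvalue has largest modulus. A measurement changes $\Theta_t$ by at most $\eta$ in norm. Hence $\|\Pi\Theta_t\Pi\|\le2\eta$ whenever $\dim V<n$.

Under $P_0$, draw each $r_t$ independently with density proportional to $e^{-\varphi}$. Put
$$S=\sum_ta_t\psi(r_t),\qquad F=\|\Theta_K\|_F^2.$$
The variable $S$ is integrable, because $\psi$ is bounded and $0\preceq\widehat\Sigma\preceq\Sigma+nI$. Expectations without a subscript are under $P$.

*Step 2: entropy and energy.* Under $P$, $r_t=a_t+\sigma\xi_t$. Convexity gives
$$\varphi(r_t)\le\varphi(\sigma\xi_t)+a_t\psi(r_t)\le\xi_t^2/2+a_t\psi(r_t).$$
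Also
$$\int e^{-\varphi}\le\sqrt{2\pi}\,\sigma+(2/\eta)e^{-\eta^2\sigma^2/2}\le\sqrt{2\pi}\,\sigma\,(1+C/\sigma^2).$$
The chain rule for relative entropy yields
$${\rm KL}(P\|P_0)\le\mathbb ES+CK/\sigma^2.\tag{4}$$
Next, $\psi(r)^2\le r\psi(r)/\sigma^2$, and Gaussian integration by parts gives $\mathbb E[\sigma\xi_t\psi(r_t)]\le1$. Since the $Q_t$ are orthogonal,
$$\mathbb EF\le(K+\mathbb ES)/\sigma^2.\tag{5}$$

*Step 3: few products are inserted.* Let $v_j$ be the inserted queries, made at times $t_1\le t_2\le\cdots$, and put $t_0=0$. The matrices $v_jv_j^\top$ are orthonormal, and $|\langle v_jv_j^\top,\Theta_{t_j}\rangle|>\eta$.

We use the Rademacher–Menshov decomposition. For a dyadic interval $I$ of indices, let $\Delta_I=\sum_{j\in I}(\Theta_{t_j}-\Theta_{t_{j-1}})$. Each $\Theta_{t_j}$ is a sum of at most $l=1+\log_2n$ such matrices. On each of the at most $l$ dyadic levels, orthogonality gives $\sum_I\|\Delta_I\|_F^2\le F$. By the Cauchy–Schwarz and Bessel inequalities,
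$$\sum_j\langle v_jv_j^\top,\Theta_{t_j}\rangle^2\le l\sum_I\sum_j\langle v_jv_j^\top,\Delta_I\rangle^2\le l^2F.$$
Therefore
$$\nu\le p+CF\log^2(2n).\tag{6}$$

*Step 4: an exponential moment under $P_0$.* Let $\widehat\Sigma_j$ be the value of $\widehat\Sigma$ after $j$ products, and let $\Theta^{(j)}$ be the value of $\Theta$ at the $j$th product. Set $\widehat\Sigma_{\nu+1}=\Sigma$ and $\Theta^{(\nu+1)}=\Theta_K$. Summation by parts gives
$$S=\sum_{j=1}^{\nu+1}\langle\Theta^{(j)},\widehat\Sigma_j-\widehat\Sigma_{j-1}\rangle.$$
Under $P_0$ the procedure sees $\Sigma$ only through products, so (F3) applies. Just before the $j$th increment, put $n'=n-\dim V$ and $T=2\Pi\Theta^{(j)}\Pi$. If $n'=0$, the increment vanishes. Otherwise $\|T\|\le1/8$.

For a product with query $v$, write $\Pi'=\Pi-vv^\top$. The increment is
$$(\chi^2-n')vv^\top+\chi(vw^\top+wv^\top)+(ww^\top-\Pi'),$$
where $\chi^2$ is chi-square with $n'$ degrees of freedom and $w\sim\mathcal N(0,\Pi')$ is independent of it.

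Apply (F4) to $w$, with $u=2\chi\Pi'Tv$ and $\|u\|^2\le\chi^2/16$. Then apply (F4) to $\chi^2$, whose coefficient $v^\top Tv+1/16$ has modulus below $1/4$. Conditionally on the past,
$$\log\mathbb E_{P_0}\exp\langle T,\widehat\Sigma_j-\widehat\Sigma_{j-1}\rangle\le n+2\|T\|_F^2.$$
The last increment is a centered Wishart matrix, for which (F4) gives the bound $2n\|T\|_F^2$.

Subtracting these predictable bounds in the exponent gives a supermartingale. Since $\|T\|_F^2\le4F$ and $\nu\le n$,
$$\mathbb E_{P_0}\exp(2S-n\nu-16nF)\le1.$$

*Step 5: conclusion.* By (F5), $2\mathbb ES\le{\rm KL}(P\|P_0)+n\mathbb E\nu+16n\mathbb EF$. Substituting (4)–(6),
$$\mathbb ES\le np+\frac{Cn\log^2(2n)}{\sigma^2}(K+\mathbb ES).$$
The hypothesis on $\sigma$ lets us absorb the last term, so $\mathbb ES\le Cn\rho$. Equations (4)–(6) now give both claims. □

## D The Barrier for All Protocols

Throughout, $N=N(\mu)$ and $\delta=\varepsilon/10$. Take $k=1$ for part (i) of Theorem 3.2 and $k=\lceil3\log d\rceil$ for part (ii). Put $L=k(R+1)+1$.

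### D.1 The hard instance

The first lemma is the classical extremal example for conjugate gradients (Greenbaum, 1979).

**Lemma D.1 (Extremal chain).** *There is a symmetric tridiagonal $L\times L$ matrix $J$, with nonzero off-diagonal entries and spectrum in $[\lambda,\kappa\lambda]$, such that every $z$ with $z_L=0$ satisfies*
$$z_1^2\le(1-\mathcal C_{L-1})\,(z^\top Jz)\,(J^{-1})_{11}.$$

*Proof.* Map the $L$ extremal points of $T_{L-1}$ on $[-1,1]$ affinely to points $t_j\in[\lambda,\kappa\lambda]$. Let $l_j$ be their Lagrange basis polynomials evaluated at zero. The signs of the $l_j$ alternate, so $\sum_j|l_j|=\mathcal C_{L-1}^{-1/2}$.

Let $J$ be the Jacobi matrix whose spectral measure at $e_1$ has weights proportional to $|l_j|t_j$ at the points $t_j$. If $z_L=0$, then $e_1-Jz=r(J)e_1$ for a polynomial with $\deg r\le L-1$ and $r(0)=1$. Since $\sum_jl_jr(t_j)=1$, the Cauchy–Schwarz inequality gives
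$$\frac{\|z-J^{-1}e_1\|_J^2}{(J^{-1})_{11}}=\frac{\sum_j|l_j|r(t_j)^2}{\sum_j|l_j|}\ge\mathcal C_{L-1}.$$
Minimize over multiples of $z$. □

**Dimensions.** Let $D$ be an index $i$ that maximizes $i\min(h_i,\mu)^2$. Put $\bar h=\min(h_D,\mu)$ and $M_0=D\bar h^2/\mu^2$. Then
$$N\le M_0\le D,\qquad d_2(\mu)\le\sum_i\min(h_i,\mu)^2/\mu^2\le M_0(1+\log d).\tag{7}$$
Set $b=\delta\bar h/\kappa\le\delta\lambda$. For a small absolute constant $c_0$, set
$$n=\big\lfloor c_0\varepsilon^2N/(\kappa^2L\log^2d)\big\rfloor.\tag{8}$$
The assumption $N\ge\Lambda$ ensures $n\ge1$.

**Links.** Write $(1-2\delta)(J-\lambda I)/D=\sum_{i=1}^{L-1}\theta_iJ_i$. The matrix $J_i$ has unit Frobenius norm and carries the entries $(i,i)$, $(i,i+1)$ and $(i+1,i)$. The last one also carries $(L,L)$. The $J_i$ are orthonormal, and $0<\theta_i\le2\mu/D$.

Take independent standard Gaussian matrices $Z_1,\dots,Z_L\in\mathbb R^{n\times D}$ and independent standard symmetric Gaussian matrices $W_i$ of order $D$. Define
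$$H_i=\sum_{j,l}(J_i)_{jl}Z_j^\top Z_l,\qquad\widetilde H_i=H_i+\sigma W_i,\qquad H=\sum_i\theta_i\widetilde H_i+\frac b2I,$$
$$x_1=Z_1e_1/\|Z_1e_1\|,\qquad g=Z_1^\top x_1/\sqrt D.$$
We pad $H$ and $g$ with zeros, and identify queries and output with their first $D$ coordinates. Discarding the other output coordinates cannot increase the loss.

Choose $\sigma$ so that $\sigma^2\sum_i\theta_i^2=b^2/(36D)$. Then
$$\sigma^2\ge\frac{\delta^2M_0}{144\kappa^2L}.\tag{9}$$
By (7) and (8), $\sigma^2/\{n\log^2(2n)\}$ exceeds any prescribed constant when $c_0$ is small.

**Membership in the class.** Let $\Xi\in\mathbb R^{nL\times D}$ stack the matrices $Z_j/\sqrt D$. By (F1), with probability at least $1-\delta$,
$$\|\Xi\Xi^\top-I\|\le\delta,\qquad0\preceq H-(1-2\delta)\,\Xi^\top\{(J-\lambda I)\otimes I\}\Xi\preceq bI.\tag{10}$$
On this event $\|H\|\le\mu$. All but $nL\le N$ eigenvalues are at most $b\le h_D$, and the rank is at most $D$. Hence $H\in\mathcal H$.

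### D.2 Local frames and pointer chasing

Call the layers $i_a=1+k(a-1)$, for $1\le a\le R+2$, *anchors*. Segment $a\le R+1$ consists of the links $i_a\le i<i_{a+1}$.

Draw independent Haar orthogonal matrices $U_1,\dots,U_{R+1}$ of order $n$, and put
$$O_1=I,\qquad O_{a+1}=U_aO_a,\qquad G_a=O_aZ_{i_a},\qquad x_a=O_ax_1.$$
The *private data* of segment $a$ are $U_a$, its noise matrices $W_i$, and its interior layers $O_aZ_j$ for $i_a<j<i_{a+1}$. By Gaussian invariance, all these matrices and the $G_a$ are mutually independent.

Each $H_i$ is unchanged by a common rotation of its two layers, and $O_aZ_{i_{a+1}}=U_a^\top G_{a+1}$. So each $\widetilde H_i$ is a function of $G=(G_a)$ and the private data of its own segment.

Let $\mathcal F_r$ be generated by $G$, the seed, and the separate answers $S\widetilde H_iS^\top$ and $\widetilde H_iv$ to all queries of the first $r$ rounds. It determines the protocol's transcript through round $r$. A segment's answer in round $r$ depends only on $\mathcal F_{r-1}$ and its private data. By induction, the segments are conditionally independent given $\mathcal F_r$.

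We say that the protocol has *leakage* $\rho$ if
$$\mathbb E\langle U_a,\mathcal KU_a\rangle\le C(\rho+\tau/n)\tag{11}$$
for all $a$, all $\tau\ge0$, and every $\mathcal F_R$-measurable positive-semidefinite operator $\mathcal K$ on $\mathbb R^{n\times n}$ with $\|\mathcal K\|\le1$ and ${\rm tr}\,\mathcal K\le\tau$.

**Lemma D.2 (One segment per round).** *If the leakage is $\rho\in[1,n]$, every $\mathcal F_R$-measurable unit vector $y$ satisfies*
$$\mathbb E|y^\top x_{R+2}|\le CR(\rho/n)^{1/4}.$$

*Proof.* Put $s=\lceil\sqrt{\rho n}\rceil$. Let $\alpha_r$ be the supremum of $(\mathbb E\|\Pi x_{r+2}\|^2)^{1/2}$ over $\mathcal F_r$-measurable orthogonal projectors $\Pi$ of rank at most $s$. Then $\alpha_0=\sqrt{s/n}$.

Fix $r\ge1$ and such a $\Pi$. Write $x=x_{r+1}$ and $U=U_{r+1}$. Let $\Pi_0$ project onto $s$ leading eigenvectors of $\mathbb E[xx^\top\mid\mathcal F_{r-1}]$, a matrix of trace one. With $x'=(I-\Pi_0)x$,
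$$\mathbb E[x'x'^\top\mid\mathcal F_{r-1}]\preceq I/s,\qquad\|\Pi Ux\|\le\|\Pi_0x\|+\|\Pi Ux'\|.$$

Let $\mathcal A$ be generated by $\mathcal F_{r-1}$ and the answer of segment $r+1$ in round $r$. Given $\mathcal A$, the pair $(\Pi,x')$ depends only on the other segments, so it is independent of $U$. For deterministic $X$, define
$$\mathcal K(X)=\mathbb E[\Pi Xx'x'^\top\mid\mathcal A].$$
This operator is positive semidefinite with trace at most $s$. Its norm is at most $1/s$, because $x'$ has the same conditional law given $\mathcal A$ as given $\mathcal F_{r-1}$. Applying (11) to $s\mathcal K$,
$$\mathbb E\|\Pi Ux'\|^2=\mathbb E\langle U,\mathcal KU\rangle\le C(\rho/s+s/n)\le C\sqrt{\rho/n}.$$
Thus $\alpha_r\le\alpha_{r-1}+C(\rho/n)^{1/4}$. Sum over $r$ and take $\Pi=yy^\top$. □

### D.3 Leakage with few entries

For a subspace $V\subset\mathbb R^D$, let $\mathcal S(V)$ be the span of the matrices $vw^\top+wv^\top$ with $v\in V$ and $w\in\mathbb R^D$. These are the functionals determined by products on $V$.

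**Lemma D.3.** *For $k=1$, the protocol has leakage*
$$\rho=L(Rp+1)+LR^2qm^2\log^2(2n)/\sigma^2.$$

*Proof.* *Step 1: reduction.* Put $Z=[Z_1,\dots,Z_L]$ and $\Sigma=Z^\top Z$. Then $\langle Q,H_i\rangle=\langle J_i\otimes Q,\Sigma\rangle$. For $v=e_1$ and for each HVP query $v$, request the $L$ products $\Sigma(e_j\otimes v)$. These determine $g$ and every $H_iv$.

Let $\mathcal T_r$ be the span of the functionals queried by the protocol through round $r$, and let $V_r$ be the span of its HVP queries. The space $\mathcal S(V_r)$ has codimension at most $Rqm^2$ in $\mathcal T_r$. So $\mathcal T_r\ominus\mathcal T_{r-1}$ has an orthonormal basis with at most $Rqm^2$ elements outside $\mathcal S(V_r)$.

For each basis element $Q$, the variables $\langle Q,W_i\rangle$ are fresh standard normals by (F3). If $Q\in\mathcal S(V_r)$, then $\langle Q,\widetilde H_i\rangle$ can be generated from the products and private randomness. Each other $Q$ needs $L-1$ noisy measurements of $\Sigma$, along the matrices $J_i\otimes Q$. All of these are orthonormal.

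Theorem 3.4 therefore applies with the stated $\rho$. Adjoining the independent matrices $U_a$ to $P$ and $P_0$ leaves the relative entropy unchanged.

*Step 2: the reference law.* Given $G$, a product with $\Sigma$ can be computed from one product with each $U_a^\top$ and one with each $U_a$. Indeed, for $v=(v_1,\dots,v_L)$,
$$Zv=G_1v_1+U_1^\top\{G_2v_2+U_2^\top(G_3v_3+\cdots)\},\qquad(\Sigma v)_j=G_j^\top O_jZv.$$
Reveal these products as well. Under $P_0$, (F3) gives $U_a=U^\circ+U'$. Here $U^\circ$ is a known partial isometry of rank $r\le2\nu$, and $U'$ is a uniform isometry between known spaces of dimension $n'=n-r$.

Realize $U'$ as the polar factor of a standard Gaussian map $\Gamma$ between these spaces. Then $\mathbb E[\Gamma\mid U']=(\mathbb E\varsigma)U'$, where $\varsigma$ is a uniformly chosen singular value of $\Gamma$. Since $\mathbb E\varsigma^2=n'$ and $\mathbb E\varsigma^4\le3n'^2$, Hölder's inequality gives $(\mathbb E\varsigma)^2\ge n'/3$. By Jensen's inequality,
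$$\mathbb E_{P_0}\exp\{n'\langle U',\mathcal KU'\rangle/12\}\le\mathbb E\exp\{\langle\Gamma,\mathcal K\Gamma\rangle/4\}\le e^{\tau/2}.$$

*Step 3: change of measure.* By (F5), $\mathbb E_P[n'\langle U',\mathcal KU'\rangle]\le C(n\rho+\tau)$. Since $\|U^\circ\|_F^2=r$ and $\|U'\|_F^2\le n$,
$$n\langle U_a,\mathcal KU_a\rangle\le4nr+2n'\langle U',\mathcal KU'\rangle.$$
Together with $\mathbb E_Pr\le C\rho$, this proves (11). □

### D.4 Leakage with few rows

**Lemma D.4 (Decay along a segment).** *Let $\mathcal X$ be a convex body containing zero in a Euclidean space with standard Gaussian measure $\gamma$. Let $\ell_1,\dots,\ell_k$ be smooth functions on $\mathcal X^2$ whose Hessians have norm at most $1/6$. Put $f_1=\ell_1$ and*
$$f_j(x,y)=\log\int_{\mathcal X}\exp\{f_{j-1}(x,z)+\ell_j(z,y)\}\,\gamma(dz).$$
*Then $|f_k(x,y)-f_k(x,0)-f_k(0,y)+f_k(0,0)|\le3^{-k}\|x\|\|y\|$.*

*Proof.* We show by induction that $\|\partial_y^2f_j\|\le1/3$ and $\|\partial_x\partial_yf_j\|\le3^{-j}$. Both hold for $j=1$.

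For $j>1$, the normalized integrand has a potential with Hessian at least $(1-\frac13-\frac16)I$, so (F6) applies to it. Differentiation gives
$$\partial_y^2f_j=\mathbb E\,\partial_y^2\ell_j+{\rm Cov}(\partial_y\ell_j),\qquad\partial_x\partial_yf_j={\rm Cov}(\partial_xf_{j-1},\partial_y\ell_j).$$
By (F6) and the Cauchy–Schwarz inequality, their norms are at most $\frac16+\frac2{36}$ and $2\cdot3^{-(j-1)}\cdot\frac16$. This completes the induction. Now integrate the mixed derivative along the segments from zero to $x$ and to $y$. □

**Lemma D.5.** *Let $k=\lceil3\log d\rceil$, $\bar m=\min\{D,R(qm+p)+1\}$ and $\beta=3\sqrt{n+\bar m}$. If $\sigma\ge24\beta$ and $\rho=L(Rp+1)\le n/2$, the protocol has leakage $\rho$.*

*Proof.* Let $V_r$ be spanned by $e_1$ and the HVP queries through round $r$. Let $\mathcal Q_r$ be spanned by $V_r$ and the sketch rows through round $r$. Put
$$E_r={\rm span}\{Z_jv:j\le L,\ v\in V_r\}\subset\mathbb R^n.$$
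These spaces are zero for $r=-1$, and we omit the subscript for $r=R$. Then $\dim\mathcal Q\le\bar m$ and $\dim E\le\rho$. Let $X_j$ be the restriction of $\Pi_{E^\perp}Z_j$ to $\mathcal Q\ominus V$.

*Step 1: the hidden blocks are small.* The queries of round $r$ are determined by the seed, the $W_i$, the restrictions $Z_j|_{\mathcal Q_{r-1}}$ and the rows $\Pi_{E_{r-1}}Z_j$. Given these, the restriction of $\Pi_{E_{r-1}^\perp}Z_j$ to $\mathcal Q_r\ominus\mathcal Q_{r-1}$ is standard Gaussian by (F3).

Complete its columns with independent Gaussian components in $E_{r-1}$. Over all rounds, this builds a standard Gaussian matrix with $n$ rows and at most $\bar m$ columns. Since $E_{r-1}\subset E$, the matrix $X_j$ is a compression of it.

The same argument applies to $W_i$. Of the new entries of its compression to $\mathcal Q_r$, only those paired with $V_{r-1}$ have been queried before. Replace those by independent copies. This builds a standard symmetric Gaussian matrix on $\mathcal Q$ with the same compression to $\mathcal Q\ominus V$ as $W_i$.

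By (F1), all $X_j$ and all these compressions have norm at most $\beta$, except with probability $4Le^{-n/2}$.

*Step 2: the posterior.* Enlarge $\mathcal F_R$ to $\mathcal G$ by revealing:

- the vectors $O_aZ_jv$ and $Z_l^\top Z_jv$, for all $a,j,l$ and $v\in V$;
- the projection $\mathcal P\widetilde H_i$ of each $\widetilde H_i$ onto $\mathcal S(V)\oplus{\rm Sym}(\mathcal Q\ominus V)$.

Consider the reference law in which $\widetilde H_i=\sigma W_i$. Under it, the only observations of the rotations and interior layers are exact products. By (F3), given $\mathcal G$, each $U_a$ is known on $O_aE$ and is a uniform isometry $U_a'$ on the complement. The interior blocks $O_aX_j$ are standard Gaussian. All these objects are independent.

The likelihood ratio of the true law to this reference law is
$$\prod_i\exp\big\{\big(\|\mathcal P\widetilde H_i\|_F^2-\|\mathcal P(\widetilde H_i-H_i)\|_F^2\big)/(2\sigma^2)\big\}.$$
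The component of $H_i$ in $\mathcal S(V)$ is $\mathcal G$-measurable, and so is the contribution of the rows $\Pi_EZ_j$. Up to a $\mathcal G$-measurable factor, the ratio is therefore $\exp\sum_i\ell_i(X_i,X_{i+1})$, where
$$\ell_i(X_i,X_{i+1})=-\frac1{2\sigma^2}\Big\|Y_i-\sum_{j,l}(J_i)_{jl}X_j^\top X_l\Big\|_F^2.$$
Here $Y_i$ is the compression of $\widetilde H_i$ to $\mathcal Q\ominus V$ with the known contribution removed. It is $\mathcal G$-measurable.

*Step 3: the rotations remain nearly uniform.* Let $\mathcal B$ be the event that $\|X_j\|\le\beta$ and $\|Y_i\|\le2\beta^2+\sigma\beta$ for all $j$ and $i$. Step 1 gives $\Pr(\mathcal B^c)\le4Le^{-n/2}$.

The conditions on the $Y_i$ and on the anchors are $\mathcal G$-measurable. The others confine each interior block to the operator-norm ball $\mathcal X$ of radius $\beta$. On $\mathcal X^2$, two differentiations bound the Hessian of $\ell_i$, in the Frobenius geometry, by
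$$\frac{8\beta^2+2(\|Y_i\|+2\beta^2)}{\sigma^2}\le\frac{16\beta^2+2\sigma\beta}{\sigma^2}\le\frac16.$$

Condition on $\mathcal G$ and $\mathcal B$, and integrate out the interior blocks of segment $a$. The density of $U_a'$ relative to the uniform law is proportional to $\exp f_k(x,U_a'^\top y)$. Here $f_k$ is built from the links of the segment as in Lemma D.4, and $x=O_aX_{i_a}$ and $y=O_{a+1}X_{i_{a+1}}$ are known.

The functions $\ell_i$, the ball and $\gamma$ are invariant under a common left rotation. Hence $f_k(0,U_a'^\top y)$ does not depend on $U_a'$. By Lemma D.4, the log-density oscillates by at most
$$2\cdot3^{-k}n\beta^2\le36\cdot3^{-k}d^2\le C.$$
The density is thus bounded by an absolute constant.

Under the uniform law, the conditional mean of $\langle U_a,\mathcal KU_a\rangle$ is at most $\rho+2\tau/n$. The event $\mathcal B^c$ contributes at most $4nLe^{-n/2}\le C$, since $L\le n$. This proves (11). □

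### D.5 Proof of the barrier

*Proof of Theorem 3.2.* *Step 1: parameters.* In part (i), $L\le3R$. Lemma D.3 and (7)–(9) give leakage $\rho$ with
$$\frac\rho n\le C\Big\{\frac{\kappa^2R^3\log^2d}{\varepsilon^2}\,\frac pN+\frac{\kappa^4R^5\log^5d}{\varepsilon^4}\,\frac{qm^2}{Nd_2(\mu)}\Big\}.$$

In part (ii), $L\le CR\log d$. The bounds $qm\le d_2(\mu)/\Lambda$ and $p\le N/\Lambda$, together with (7)–(9), imply both hypotheses of Lemma D.5. That lemma gives leakage $\rho$ with
$$\frac\rho n\le C\,\frac{\kappa^2R^3\log^4d}{\varepsilon^2}\,\frac pN.$$

In both cases $\rho/n\le c\,\varepsilon^4/(\kappa^2R^4)$, where $c$ is as small as we wish if the constant in $\Lambda$ is large.

*Step 2: the last coordinate is missed.* Put $u=\Xi\hat d$, with blocks $u_j$, and let $z_j=x_1^\top u_j$. Put $\omega=|z_L|/\|u_L\|$, with $\omega=0$ if $u_L=0$.

The vector $O_{R+2}u_L=G_{R+2}\hat d/\sqrt D$ is $\mathcal F_R$-measurable, and its inner product with $x_{R+2}$ is $z_L$. Lemma D.2 and Step 1 give
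$$2\sqrt\kappa\,\mathbb E\omega\le\varepsilon/2.$$

*Step 3: the loss.* Work on the event (10), and write $\mathcal E=u^\top(J\otimes I)u$. Then
$$g^\top\hat d=z_1,\qquad\hat d^\top A\hat d\ge(1-2\delta)\mathcal E,\qquad\mathcal E\ge\max\{z^\top Jz,\ \lambda\|u_L\|^2\}.$$
The test vector $y=\Xi^\top(\Xi\Xi^\top)^{-1}(J^{-1}e_1\otimes x_1)$ satisfies
$$g^\top y=(J^{-1})_{11},\qquad y^\top Ay\le\frac{1+\delta}{1-\delta}(J^{-1})_{11}.$$
Hence $g^\top A^{-1}g\ge(1-2\delta)(J^{-1})_{11}$.

The vector $z-z_Le_L$ has $J$-norm at most $(1+\sqrt\kappa\,\omega)\sqrt{\mathcal E}$. Applying Lemma D.1 to it,
$$(1-2\delta)\sqrt{1-\mathcal R_{\rm ray}(\hat d)}\le\sqrt{1-\mathcal C_{L-1}}+\sqrt\kappa\,\omega.$$
Both square roots lie in $[0,1]$, so
$$\mathcal R_{\rm ray}(\hat d)\ge\mathcal C_{L-1}-2\sqrt\kappa\,\omega-4\delta.$$
The event (10) depends only on the instance, implies $H\in\mathcal H$, and has probability at least $1-\delta$. The worst-case expected loss is therefore at least $\mathcal C_{L-1}-\varepsilon/2-5\delta=\mathcal C_{k(R+1)}-\varepsilon$. □

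*Proof of Corollary 3.3.* Part (i) is Theorem 3.1 with $\varepsilon=1/8$.

For part (ii), suppose $R<c\sqrt\kappa/\log d$ and take $\varepsilon=1/8$. Then $\Lambda\le\Lambda_0$, so by (1) one of the two cases of Theorem 3.2 applies. Since $\kappa\ge2$,
$$T_j\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh\Big(j\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\le\cosh(3j/\sqrt\kappa).$$
For small $c$ this gives $\mathcal C_{k(R+1)}\ge1/2$. The worst-case expected loss is then at least $3/8>1/4$. □

### D.6 Scope of the results

The lower bounds are worst-case statements over all gradients and all Hessians dominated by the profile. They require $N(\mu)\ge p\Lambda$. Some condition of this kind is needed, because HVPs alone remove a small head.

Workers may report any function of $S_j$, $S_jHS_j^\top$ and the server's data. Other functions of $HS_j^\top$, such as $S_jH^2S_j^\top$, are covered only when the underlying products are counted in $p$.

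The method of Section 4 uses the profile, adaptive sketches and exact arithmetic. It counts rounds and makes no claim about serial running time.
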